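# UNIQUE DISTANCE EMBEDDING ON A SPHERE OF UNKNOWN RADIUS: A STRESS MATRIX APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical multidimensional scaling seeks a sphere in $\mathbb R^r$, and $n$ points on it, from the distances along the edges of a graph $G$. We ask which graphs make the answer unique for almost every configuration. The deciding quantity is the number $\sigma$ of independent equilibrium stresses of $G$ in dimension $r-1$. For geodesic distances and $r\ge3$, we prove that an arbitrary graph, rigid or not, determines the radius if and only if $\sigma\ge2$. For chordal (Euclidean) distances, $\sigma\ge2$ is sufficient for every $r\ge2$. When $r\le3$, the only other graphs that determine the radius are those containing $K_{r+1}$. For $n\ge r+1$, we then characterize the graphs that determine both the radius and the points, in every dimension ($r\ge3$ for geodesic distances). For these graphs, the rank-constrained distance matrix model has a Lipschitz error bound under small noise at almost every configuration.

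**Key words.** Euclidean distance matrix, Spherical multidimensional scaling, Unknown curvature, Global rigidity, Stress matrix.

**AMS subject classifications.** 52C25, 51K05, 15A83, 90C26

## 1. Introduction

Suppose that $n$ points lie on a sphere in $\mathbb R^r$ and that some of their pairwise distances are measured. The measured pairs form a graph $G$. This paper studies when the measurements determine the radius, and when they determine the points as well.

The question comes from the work of Bai, Qi and Xiu [2]. They treat the center and the radius as unknowns and fit a low-rank Euclidean distance matrix (EDM) by a majorized penalty method. Their problem statement allows incomplete data, and one of their examples recovers the radius of the Earth from distances between cities. Such a computation measures the true radius only if no other sphere fits the same data, a question that their analysis leaves aside. There are really two problems here, because geodesic distances cannot be converted to chordal distances without knowing the radius.

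For a known radius, uniqueness is well understood. Generic global rigidity in Euclidean space was characterized through the work of Hendrickson [10], Connelly [5], Jackson and Jordán [11], and Gortler, Healy and Thurston [8]. Connelly and Whiteley [7] transferred it to the sphere.

Much less is known when the radius is free. Nixon, Schulze, Tanigawa and Whiteley [16] characterized *local* rigidity on an expanding sphere, for chordal distances and $r\le3$. There, one redundant edge is enough. Globally it need not be. The sides of a cyclic polygon can fit several circles [17], and four points with given geodesic distances can embed at two different curvatures [3]. Statistical methods estimate the curvature from the spectrum of a complete transformed distance matrix; see Lubold, Chandrasekhar and McCormick [15] and Kume, Weigel and Huckemann [13]. We know of no published criterion for global uniqueness of the radius on a general graph.

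We show that *any two redundant measurements determine the radius* of almost every configuration. This holds for chordal distances when $r\ge2$ and for geodesic distances when $r\ge3$. The graph may be flexible or even disconnected. For geodesic distances, one redundant measurement is never enough. For chordal distances, we settle the case of one redundant measurement for all graphs when $r\le3$, and for globally rigid graphs in all dimensions. The main difficulty is that an arbitrary graph need not have a stress matrix of maximal rank, which is the usual tool of global rigidity.

The paper is arranged as follows. Sect. 2 gives the background and states the two main theorems. Sect. 3 proves that two stresses suffice. For chordal distances, a second radius would produce a multiple eigenvalue of a matrix pencil. We show that this eigenvalue has no poles, and then reach a contradiction by replacing points with their antipodes. For geodesic distances we use the transcendence theorem of Ax [1]. Sect. 4 constructs second radii when there is only one stress. Sect. 5 completes the proofs and applies them to the EDM model. Sect. 6 concludes.

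**Notation.** The graph $G$ is simple, with vertices $1,\dots,n$, edge set $E$ and $m=|E|$. We write $e$ for the all-ones vector, $\circ$ for the entrywise product, and $\mathrm{Diag}(s)$ for the diagonal matrix with diagonal $s$. A *configuration* is an $n\times r$ matrix $V$ with nonzero rows $v_i^T$. It is in *general position* if any $r$ rows are independent. Transposes carry no complex conjugation, and $\Sigma:=\{p\in\mathbb C^r:p^Tp=1\}$.

A point of an irreducible variety defined over a countable field $F\subset\mathbb C$ is *generic over $F$* if it lies in no proper subvariety defined over $F$. Any two such points are conjugate under an automorphism of $\mathbb C$ fixing $F$. The default field is $\mathbb Q$. We use standard algebraic geometry as in [9].

## 2. The Uniqueness Problem

We first review stress matrices and then state the results.

### 2.1. Background on Stresses

**(a) Stress matrices.** The *stress space* of $G$ at $V$ is
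$$S(V):=\{\Omega=\Omega^T:\ \Omega V=0,\ \ \Omega_{ij}=0\text{ for } i\ne j,\ ij\notin E\}.$$
A stress is determined by its edge entries. For invertible $A$ and $\mathrm{Diag}(s)$,
$$S(\mathrm{Diag}(s)^{-1}VA)=\mathrm{Diag}(s)\,S(V)\,\mathrm{Diag}(s).\tag{1}$$
We call such a change of $V$ a *projective transformation*. In general position, a nonzero row of a stress has at least $r+1$ nonzero entries.

Let $\sigma=\sigma(G)$ be the generic, hence minimal, dimension of $S(V)$. Rows of the form $(x_i^T,1)$ give the usual stress matrices in $\mathbb R^{r-1}$. Thus $m-\sigma$ is the generic rank of the rigidity matrix in that dimension. For $n\ge r$,
$$m\le (r-1)n-\tbinom r2+\sigma,\tag{2}$$
with equality exactly when $G$ is generically rigid in $\mathbb R^{r-1}$.

If $\sigma=1$, the edges on which the generic stress is nonzero form the *circuit* $C$ of $G$. We regard $C$ as a graph on the ends of these edges. Its degrees are at least $r$, and it is complete only if $C=K_{r+1}$. By (2), it has a vertex of degree $r$ when $r=2$, and at least four such vertices when $r=3$.

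**(b) The measurement variety.** For $P\in\Sigma^n$ put $g(P):=(p_i^Tp_j)_{ij\in E}$. Let $M\subset\mathbb C^E$ be the closure of the image of $g$. A vector $\omega$ annihilates the image of $dg_P$ exactly when $\sum_j\omega_{ij}p_j\in\mathbb Cp_i$ for all $i$, that is, when it lists the edge entries of a stress. So $M$ is irreducible of dimension $m-\sigma$. At a generic $P$, the stresses are the normal vectors to $M$ at $x=g(P)$. For every $P\in\Sigma^n$ and $\Omega\in S(P)$,
$$(\Omega e)_i=\sum_{j:\,ij\in E}\Omega_{ij}(1-x_{ij}).\tag{3}$$

**Lemma 2.1.** *Let $\sigma\ge1$ and let $P\in\Sigma^n$ be generic.*

*(i) Some $\Omega\in S(P)$ has $e^T\Omega e\neq0$. Equivalently, $e-x$ is not tangent to $M$ at $x=g(P)$.*

*(ii) For some $\Omega\in S(P)$ and some $i$, we have $\sum_{j\ne i}\Omega_{ij}\ne0$.*

*Proof.* A failure at $P$ is a failure at every generic point, in particular at $\mathrm{Diag}(\eta)P$ for all $\eta\in\{\pm1\}^n$. By (1), every $\Omega\in S(P)$ would then satisfy $\eta^T\Omega\eta=0$ for all $\eta$ in case (i). In case (ii), it would satisfy $\sum_{j\ne i}\Omega_{ij}\eta_j=0$ for all $\eta$ and $i$. Either identity forces all edge entries to vanish. □

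**(c) Global rigidity.** A graph is *globally rigid in* $\mathbb R^{r-1}$ if its edge lengths determine every generic configuration there up to congruence. For $n\ge r+1$ we use three known facts.

- $G$ is globally rigid if and only if a generic $V$ has a stress of rank $n-r$ [5, 8].
- A globally rigid graph remains rigid after the deletion of any edge [10].
- On a sphere of known radius in $\mathbb R^r$, every generic configuration is determined up to congruence if $G$ is globally rigid in $\mathbb R^{r-1}$. Otherwise none is [7, 8].

### 2.2. The Main Results

An *embedding* is a pair $(R,P)$ with $R>0$ and $P\in\Sigma^n$ real. Its points are $Rp_1,\dots,Rp_n$. The edge $ij$ has *chordal* length $R\|p_i-p_j\|$ and *geodesic* length $R\arccos(p_i^Tp_j)$. Fix one of these two kinds of length.

We say that $G$ *determines the radius* if, for almost every $P$, every embedding $(R,Q)$ with the same edge lengths as $(1,P)$ has $R=1$. It *determines the embedding* if, in addition, $Q=PA$ for an orthogonal matrix $A$. No genericity is assumed of $(R,Q)$.

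**Theorem 2.2.** *Let $G$ be any graph.*

*(i) For geodesic lengths and $r\ge3$, $G$ determines the radius if and only if $\sigma\ge2$.*

*(ii) For chordal lengths and $r\ge2$, $G$ determines the radius if $\sigma\ge2$, and does not if $\sigma=0$. Suppose that $\sigma=1$ and that the circuit $C$ has a vertex of degree $r$ or is globally rigid in $\mathbb R^{r-1}$. Then $G$ determines the radius if and only if $C=K_{r+1}$.*

*(iii) For chordal lengths and $r\in\{2,3\}$, $G$ determines the radius if and only if $\sigma\ge2$ or $G$ contains $K_{r+1}$.*

**Theorem 2.3.** *Let $n\ge r+1$, with $r\ge2$ for chordal lengths and $r\ge3$ for geodesic lengths. Then $G$ determines the embedding if and only if one of the following holds:*

*(i) $G$ is globally rigid in $\mathbb R^{r-1}$ and $m\ge(r-1)n-\binom r2+2$;*

*(ii) the lengths are chordal and $G=K_{r+1}$.*

We add three remarks.

(R1) For circles and ordinary spheres, Theorem 2.3 is combinatorial. When $r=2$, it says that $G$ is 2-connected and is not a cycle of length at least four. When $r=3$, condition (i) says that $G$ is 3-connected, is redundantly rigid in the plane, and has at least $2n-1$ edges [11].

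(R2) Theorem 2.2(iii) does not extend to $r\ge4$. In that range $K_{r+1,r+1}$ has $\sigma=1$ [4]. If its chordal data fit the radius $t^{-1/2}$, then the determinant $\det[1-t(1-x_{ij})]$ of order $r+1$ vanishes. This determinant has the form $t^r(\alpha+\beta t)$ and is generically not the zero polynomial. Hence the radius is unique.

(R3) Geodesic lengths never determine the radius when $r=2$, since points on a short arc fit on every larger circle.

## 3. Two Stresses Determine the Radius

This section proves sufficiency, first for chordal and then for geodesic lengths. Both proofs exclude complex second radii as well as real ones.

### 3.1. Chordal Distances

The embeddings $(1,P)$ and $(t^{-1/2},Q)$ have the same chordal lengths exactly when
$$g(Q)=(1-t)e+t\,g(P).\tag{4}$$
The first lemma adapts Connelly's tangent space argument [5].

**Lemma 3.1.** *Let $\sigma\ge1$, let $P$ be generic, and let $t\in\mathbb C\setminus\{0\}$ satisfy $(1-t)e+tg(P)\in M$. Then (4) holds for a generic $Q\in\Sigma^n$. Moreover, every $\Omega\in S(P)$ with $e^T\Omega e=0$ satisfies*
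$$\big(\Omega+(t-1)\mathrm{Diag}(\Omega e)\big)Q=0.\tag{5}$$

*Proof.* Put $x=g(P)$ and $x'=(1-t)e+tx$. Let $N$ be the closure of the image of $M\times\mathbb C$ under $\pi(y,u)=u(e-y)$. By Lemma 2.1(i), $\dim N=\dim M+1$.

Take $u$ transcendental over $\mathbb Q(P,t)$. Then $\pi(x,u)=\pi(x',u/t)$ is generic in $N$. Comparing transcendence degrees shows that $(x',u/t)$ is generic in $M\times\mathbb C$. Hence $x'=g(Q)$ with $Q$ generic, and the tangent space of $N$ at our point is
$$T_xM+\mathbb C(e-x)=T_{x'}M+\mathbb C(e-x').$$
By (3), the edge entries of $\Omega$ annihilate the left side. They are therefore the edge entries of some $\Omega'\in S(Q)$. Again by (3), $\Omega'e=t\Omega e$, which gives (5). □

Next we describe the scalings in (1) that put a configuration on the sphere. Let $V$ be generic and define
$$\Lambda:=\Big\{\lambda\in\mathbb C^n:\sum_i\lambda_iv_iv_i^T=0\Big\},\qquad T:=\Big\{z\in\mathbb C^n:\sum_i\lambda_iz_i^2=0\ \ \forall\lambda\in\Lambda\Big\}.$$
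Thus $z\in T$ if and only if there is a symmetric $B$ with $z_i^2=v_i^TBv_i$ for all $i$.

**Lemma 3.2.** *Let $r\ge3$ and $n\ge4$. Then $T$ is irreducible. Any $k\le3$ independent linear forms cut out a subset of pure codimension $k$ in $T$. For $k\le1$, these forms and the quadrics defining $T$ generate a radical ideal.*

*Proof.* Put $\nu=\binom{r+1}2\ge6$. Any $\min(n,\nu)$ of the matrices $v_iv_i^T$ are independent. If $n\le\nu$, then $T=\mathbb C^n$ and the claims are clear.

Let $n>\nu$, so that $\dim\Lambda=n-\nu$. A nonzero $\lambda\in\Lambda$ has more than $\nu$ nonzero entries, and a nonzero $z\in T$ has fewer than $\nu$ zero entries. Hence $\lambda\circ z\ne0$. So $\mathbb PT$ is a smooth complete intersection of dimension $\nu-1>0$. It is connected, and therefore irreducible.

The map $\mathbb P\Lambda\times\mathbb PT\to\mathbb P^{n-1}$, $(\lambda,z)\mapsto\lambda\circ z$, is an everywhere defined linear projection of a Segre embedding. It is therefore finite. The Jacobian of the quadrics and the $k$ forms drops rank at $z$ only if $\lambda\circ z$ lies in the span of the forms for some $\lambda\neq0$. Such points $z$ form a cone of dimension at most $k$.

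Every component of the section has dimension at least $\nu-k$. On a component of larger dimension the rank would drop everywhere, which is impossible because $\nu-k+1>k$. For $k\le1$, the same bound shows that the section is generically reduced. Being a complete intersection, it is reduced. □

**Proposition 3.3.** *Let $r\ge2$, $\sigma\ge2$, and let $P$ be generic. If $t\in\mathbb C\setminus\{0\}$ and $(1-t)e+tg(P)\in M$, then $t=1$.*

*Proof.* Suppose that $c:=t-1\neq0$. Deleting an edge lowers $\sigma$ by at most one. We may therefore pass to an edge-minimal subgraph with $\sigma=2$ and discard isolated vertices.

By Lemma 2.1(i), there is a nonzero $\Omega\in S(P)$ with $e^T\Omega e=0$, unique up to scale. It is nonzero on every edge $f$. Otherwise it would span the stress space of $G-f$, contrary to the same lemma. Put $x=g(P)$ and $\mu=\Omega e$, and take $Q$ from Lemma 3.1.

*The case $r=2$.* Here $n\ge4$ and $m\le n+1$, so some vertex $i$ has exactly two neighbors $j,k$. Projecting the $i$th row of $\Omega P=0$ onto $p_i^\perp$ gives $\Omega_{ij}^2(1-x_{ij}^2)=\Omega_{ik}^2(1-x_{ik}^2)$. By (5), the same holds with $g(Q)$ in place of $x$. Writing $y=e-x$, we obtain
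$$\Omega_{ij}^2(2y_{ij}-\tau y_{ij}^2)=\Omega_{ik}^2(2y_{ik}-\tau y_{ik}^2)\qquad\text{for }\tau=1\text{ and }\tau=t.$$
Hence $y_{ij}=y_{ik}$, contrary to genericity. From now on $r\ge3$.

*Step 1: any three rows $\Omega_i$ with $\mu_i\ne0$ are independent.* By (5), a relation $\sum\gamma_i\Omega_i=0$ gives $\sum\gamma_i\mu_iq_i=0$. Any three rows of $Q$ are independent, so all $\gamma_i$ vanish.

We now change coordinates. After applying an automorphism of $\mathbb C$, we may assume that
$$P=\mathrm{Diag}(s)^{-1}VA,\qquad s_i^2=v_i^TBv_i,\qquad B=AA^T,$$
where the entries of $V$ and $A$ are algebraically independent. Let $F$ be the algebraic closure of $\mathbb Q(V)$. The variety $\{(B,z):z_i^2=v_i^TBv_i\ \forall i\}$ is isomorphic to the product of $T$ with an affine space. It is irreducible, and each $(B,\eta\circ s)$ with $\eta\in\{\pm1\}^n$ is a generic point of it over $F$.

Choose a basis $\Omega^1,\Omega^2$ of $S(V)$ over $F$, and put $h_k(z)=z^T\Omega^kz$. By (1), we may take
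$$\Omega=\mathrm{Diag}(s)\,W\,\mathrm{Diag}(s),\qquad W:=h_2(s)\Omega^1-h_1(s)\Omega^2 .$$
Here $W\neq0$ by Lemma 2.1(i). We have $\mu=s\circ Ws$, and (5) says that each column $q$ of $Q$ satisfies
$$W(s\circ q)+c\,(Ws)\circ q=0.\tag{6}$$

*Step 2: all $\mu_i$ are nonzero.* Suppose that $(Ws)_i=0$. Let $a_1,a_2,a$ be the $i$th rows of $\Omega^1,\Omega^2,W$. We identify vectors with linear forms. The forms $a_1,a_2$ are independent, since otherwise a nonzero linear form over $F$ would vanish at $s$, and hence on $T$.

On $T$ we have $h_2a_1=h_1a_2$. By Lemma 3.2, $a_2$ vanishes on no component of $T\cap\{a_1=0\}$, so $h_1$ vanishes on this section. The same lemma gives a linear form $b$ such that, modulo the quadrics defining $T$,
$$h_1\equiv a_1b,\qquad\text{and consequently}\qquad h_2\equiv a_2b .$$
Therefore $2W=ab^T+ba^T+\mathrm{Diag}(\lambda)$ with $\lambda\in\Lambda$. Since $WV=0$, each $\lambda_jv_j$ lies in the span of $V^Ta$ and $V^Tb$. Thus at most two $\lambda_j$ are nonzero, which forces $\lambda=0$.

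It follows that $\operatorname{rank}W\le2$ and $2Ws=b(s)a$. Now $b(s)\ne0$ because $W\ne0$, and the nonzero stress row $a$ has at least $r+1$ nonzero entries. So at least three $\mu_j$ are nonzero. This contradicts Step 1.

*Step 3: $c$ belongs to $F$.* By (6) and Step 2, $-c$ is an eigenvalue of $\mathrm{Diag}(Ws)^{-1}W\mathrm{Diag}(s)$ of geometric multiplicity at least $r\ge3$. The entries of this matrix lie in $K=F(s_2/s_1,\dots,s_n/s_1)$, the function field of $\mathbb PT$.

Suppose that $c\notin F$. Then $c$ is a nonconstant function on the normalization of $\mathbb PT$ in $K(c)$. This variety is normal and projective, so $c$ has a pole along a prime divisor. Let $\mathcal O$ be its valuation ring, and let $Z$ be its image in $\mathbb PT$. The normalization map is finite, so $Z$ has codimension one. Scale $s$ so that its entries lie in $\mathcal O$ and one of them is a unit. Its reduction $\bar s$ is then the generic point of $Z$.

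Choose a Plücker coordinate of the eigenspace with smallest valuation. This gives a basis of the eigenspace with entries in $\mathcal O$ that contains an identity submatrix. The sum of the basis vectors is a solution $q\in\mathcal O^n$ of (6), with $q_i=1$ for all $i$ in some set $I$ of three indices. For these indices, (6) reads
$$W_i\,(s+c^{-1}s\circ q)=0,\qquad i\in I.\tag{7}$$

By Steps 1 and 2, the rows $W_i$, $i\in I$, are independent. The span of the corresponding rows of $\zeta_1\Omega^1+\zeta_2\Omega^2$ therefore defines a rational map from $\mathbb P^1$ to the Grassmannian of 3-planes. Since $\mathbb P^1$ is a smooth curve, this map extends to a morphism $\zeta\mapsto U(\zeta)$.

Now $c^{-1}$ reduces to zero. So (7) gives $\bar s\perp U(\bar\zeta)$, where $\bar\zeta$ is the reduction of $(h_2(s):-h_1(s))$. Hence $Z$ lies in the projection of
$$\{(z,\zeta)\in\mathbb PT\times\mathbb P^1:\ z\perp U(\zeta)\}.$$
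By Lemma 3.2 with $k=3$, this set has dimension at most $\dim\mathbb PT-2$. This is a contradiction.

*Step 4: two reflections give a translation.* Let $\iota_i$ negate the coordinates of $\mathbb C^E$ on the edges at $i$. Let $\Delta\subset M$ be the smallest algebraic set over $\mathbb Q(t)$ containing $x$. We have $x_{jk}=v_j^TBv_k/(s_js_k)$, and changing the sign of $s_i$ gives a conjugate of $(B,s)$ over $F$. Since $t\in F$, it follows that $\iota_i\Delta=\Delta$.

Put $\phi(y)=(1-t)e+ty$. The same argument, applied to $(Q,P,1/t)$, gives $\iota_i\phi(\Delta)=\phi(\Delta)$. Thus $\Delta$ is invariant under $\phi^{-1}\iota_i\phi\iota_i$. This map adds $2c/t\ne0$ to each coordinate on an edge at $i$ and fixes the other coordinates.

Iterating, we see that $M$ contains the whole line through $x$ in this direction. Hence $\sum_{j\ne i}\Omega'_{ij}=0$ for every $\Omega'\in S(P)$ and every $i$. This contradicts Lemma 2.1(ii). □

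### 3.2. Geodesic Distances

Let $r\ge3$. For real $P$ with no two points parallel, put $\theta(P):=\arccos g(P)$, taken entrywise. If the geodesic lengths of $(1,P)$ fit the radius $1/t$, then $t\theta(P)$ lies in
$$\Theta:=\{\theta\in\mathbb C^E:\cos\theta\in M\}.$$

We use the following form of Ax's theorem [1]. *If $y_1,\dots,y_N$ are complex-valued analytic functions on a connected open set, and are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_N,\exp y_1,\dots,\exp y_N)\ \ge\ N+\operatorname{rank}(dy).\tag{8}$$

**Lemma 3.4.** *(i) On any nonempty open set of real configurations, the functions $\theta_f$, $f\in E$, are algebraically independent over $\mathbb C$.*

*(ii) Let $\sigma\ge1$ and let $t\in\mathbb C\setminus\{0\}$ be a constant. If $t\theta(P)\in\Theta$ on such an open set, then $t=\pm1$.*

*Proof.* Let $\Sigma^\circ\subset\Sigma^n$ be the connected set on which all $g_f\ne\pm1$. We claim that the covering
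$$X:=\{(P,\theta):P\in\Sigma^\circ,\ \cos\theta=g(P)\}\to\Sigma^\circ$$
is connected. The group $D^E$ acts simply transitively on its fibers, where $D=\{\theta\mapsto\pm\theta+2\pi k:k\in\mathbb Z\}$. Let $\Gamma$ be the stabilizer of a component, and fix $f=ij$.

Since $r\ge3$, we can take $p_j=\pm(p_i+w)$ with $w\ne0$ and $w^Tp_i=w^Tw=0$. Choose the other points generically. At this configuration $g_f=\pm1$ and $dg_f\ne0$, while no other coordinate of $g$ is $\pm1$. Small loops around these two divisors give reflections in $\Gamma$ that act only on coordinate $f$. One is centered at an even multiple of $\pi$ and the other at an odd multiple. Their product translates coordinate $f$ by an odd multiple of $2\pi$.

Next take the loop $p_i=\cos\varphi\,p_j+\sin\varphi\,w'$. Here $w'\perp p_j$ is a unit vector, and $\varphi$ runs through a period with a generic constant imaginary part. This gives an element of $\Gamma$ whose $f$-component is a translation by $\pm2\pi$. Its commutator with one of the reflections translates coordinate $f$ alone by $\pm4\pi$. Hence $\Gamma$ contains the whole $f$th factor of $D^E$, and the claim follows.

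The image of $X$ is dense in $\Theta$, because $\cos$ is an open map. So $\Theta$ is an irreducible analytic set. Moreover, an entire function that vanishes at $\theta(P)$ for an open set of real $P$ vanishes on $\Theta$. Since $\Theta$ contains a translate of $2\pi\mathbb Z^E$, no nonzero polynomial does so. This proves (i).

In (ii) we obtain $t\Theta\subset\Theta$, and equality follows from irreducibility and dimension. So $\Theta$ is invariant under adding any element of $2\pi\mathbb Z[t,t^{-1}]$ to any one coordinate. If $t\ne\pm1$, then $\mathbb Z[t,t^{-1}]/\mathbb Z$ is infinite. The variety $M$ then contains every coordinate line through each of its points. Thus $M=\mathbb C^E$, contrary to $\sigma\ge1$. □

**Proposition 3.5.** *Let $r\ge3$ and $\sigma\ge2$. For almost every real $P$, there is no $t\in\mathbb C\setminus\{0,\pm1\}$ with $t\theta(P)\in\Theta$.*

*Proof.* The offending pairs $(P,t)$ form a real analytic set, which is a countable union of analytic manifolds. Suppose that its projection has positive measure. By Sard's theorem it contains the graph of an analytic function $t(P)$ on a connected open set.

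Let the $2m$ functions $\theta_f$ and $t\theta_f$ span a space of dimension $2m-k$ over $\mathbb Q$, modulo constants. Apply (8) to a basis chosen among them, multiplied by $\sqrt{-1}$. The Jacobian has rank at least $m-\sigma$. Both $\cos\theta$ and $\cos t\theta$ lie in $M$, so the exponentials contribute transcendence degree at most $2(m-\sigma)$. Therefore
$$(2m-k)+(m-\sigma)\le m+\delta+2(m-\sigma),$$
where $\delta\le1$ is the transcendence degree of $t$ over $\mathbb C(\theta)$. Thus $k+\delta\ge\sigma\ge2$.

Each nontrivial linear relation has the form $t\,b^T\theta=a^T\theta+\gamma$, and $b\neq0$ by Lemma 3.4(i). Since $k\ge1$, we get $\delta=0$, and hence $k\ge2$. Two independent relations have independent vectors $b,b'$. They give
$$(a^T\theta+\gamma)\,b'^T\theta=(a'^T\theta+\gamma')\,b^T\theta .$$
By Lemma 3.4(i), this is an identity of polynomials. So $b^T\theta$ divides $a^T\theta+\gamma$, and $t$ is constant. This contradicts Lemma 3.4(ii). □

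Imaginary $t$ corresponds to hyperbolic space, and Lemma 3.4(i) excludes flat space. When $\sigma\ge2$, the geodesic data of almost every spherical configuration therefore fit no other sphere, no Euclidean space and no hyperbolic space of the same dimension.

## 4. One Stress and a Second Radius

Throughout this section $\sigma=1$ and $C$ is the circuit of $G$. We first show that a certain singular configuration produces second radii. We then give three constructions of such configurations.

**(a) Folds.** Let $f\in C$. Let $P^0$ be a real configuration of $C$ on the unit sphere at which $C-f$ has no nonzero stress. For geodesic lengths we always require that no two points are parallel.

Near $(1,P^0)$, the radius $R$ and the vector $\ell$ of squared lengths on $C-f$ together form a submersion. Since $C$ has a stress at every configuration, the constant rank theorem expresses the squared length of $f$ as an analytic function $\psi(R,\ell)$. It satisfies $\psi(\rho R,\rho^2\ell)=\rho^2\psi(R,\ell)$. Put
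$$\chi(P):=\partial_R\psi(1,\ell(P)).$$
For chordal lengths, $\chi(P)=0$ exactly when the stress at $P$ has $e^T\Omega e=0$.

For neither kind of length does $\chi$ vanish identically. Otherwise homogeneity would make $\psi$ independent of $R$, contrary to Lemma 2.1(i) or Lemma 3.4(ii).

We call $P^0$ a *fold* if $R=1$ is a nondegenerate critical point of $\psi(\cdot,\ell(P^0))$. At a fold, vary $R$ with $\ell$ fixed and rescale to the unit sphere. Along this curve $\chi$ has a nonzero derivative. Hence the folds near $P^0$ form an analytic hypersurface $H=\{\chi=0\}$.

A fold is *extendable* if it is the restriction of a real configuration of $G$ at which $G-f$ has no nonzero stress.

**Lemma 4.1.** *If there is an extendable fold, then $G$ does not determine the radius.*

*Proof.* For $P$ near the extension and $R$ near 1, the lengths of $(1,P)$ on $G-f$ are realized by a nearby embedding of radius $R$. Fix a small $\rho>0$. For $P$ close enough to the extension, the function
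$$R\mapsto\psi(R,\ell(P))-\psi(1,\ell(P))$$
has the same nonzero sign at $1-\rho$ and at $1+\rho$. For almost every such $P$, its zero at $R=1$ is simple, because $\chi(P)\ne0$. It therefore has a second zero. At that radius all lengths on $G$ are realized. □

**(b) Folds from degenerate configurations.** The first two constructions start from a collapsed edge and a collapsed triangle.

**Lemma 4.2.** *For chordal lengths, there is an extendable fold if $C\ne K_{r+1}$ has a vertex $v$ of degree $r$.*

*Proof.* Let $N_v$ be the set of neighbors of $v$ in $C$. Place $C-v$ generically on the unit sphere. It has no stress, so there is an analytic family of points $y_j(R)$ on the sphere of radius $R$ that preserves its edge lengths.

Let $C'$ be obtained from $C-v$ by making $N_v$ a clique. At a generic configuration, the stress of $C$ and the stress of the clique on $N_v\cup\{v\}$ have proportional $v$th rows. Since $C\ne K_{r+1}$, a nonzero combination of them is a stress of $C'$. By Lemma 2.1(i), there are $a,b\in N_v$ for which $\|y_a-y_b\|^2$ has a nonzero derivative at $R=1$.

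Put $y_v(1)=y_a(1)$ and $f=va$. The points of $N_v$ are linearly independent. Hence $C-f$ has no stress, and we can continue $y_v(R)$ so that its other $r-1$ lengths are preserved. As $\|y_v-y_b\|$ is constant, we have $y_v'(1)\ne y_a'(1)$. So $\|y_v-y_a\|^2$ has a nondegenerate minimum at $R=1$, and we have a fold.

If $r=2$, then $G-f$ is a forest and any generic extension works. Let $r\ge3$. The configurations of $C$ with no stress-free extension to $G-f$ form a proper algebraic set $Z$, which is invariant under projective transformations. Suppose that $H\subset Z$. Avoiding sets of codimension two, choose $P\in H$ such that no two of its points are parallel and $Z=H$ near $P$.

All small projective transformations of $P$ then remain in $H$. By (1), the stress at $P$ satisfies
$$\sum_{i,j}\Omega_{ij}\sqrt{p_i^TBp_i}\sqrt{p_j^TBp_j}=0$$
for all symmetric $B$ near $I$. The linear forms $B\mapsto p_i^TBp_i$ are pairwise nonproportional. So $1$ and the products of square roots with $i<j$ are linearly independent over $\mathbb R(B)$. This forces $\Omega=0$, a contradiction. □

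**Lemma 4.3.** *For geodesic lengths and $r\ge3$, there is an extendable fold if $C=K_{r+1}$.*

*Proof.* Let $p_2$ be the midpoint of an arc $p_1p_3$ of length $2\alpha<\pi$. Let $p_4,\dots,p_{r+1}$ be an orthonormal basis of the orthogonal complement of their plane. Call this configuration $P^0$, and take $f=13$. Put
$$\Gamma(t)=[\cos t\theta_{ij}],\qquad z(t)=(1,-2\cos t\alpha,1,0,\dots,0)^T.$$
The stress at $P^0$ is $z(1)z(1)^T$, which is nonzero on $f$. The vanishing of the Gram determinant defines $\psi$ implicitly, with nonzero derivative in the length of $f$.

The first three entries of $\Gamma(t)z(t)$ vanish. The others equal $2\cos(t\pi/2)(1-\cos t\alpha)$ and have a simple zero at $t=1$. In particular $z^T\Gamma z=0$. The matrix obtained from $\Gamma(1)$ by deleting row and column 2 is positive definite. Replace the second basis vector by $z(t)$ and take the Schur complement. This shows that $\det\Gamma(t)$ has a zero of order exactly two at $t=1$. Hence $P^0$ is a fold.

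Let $r\ge4$. Near $P^0$, write the linear dependence among the points as $\sum z_ip_i=0$ with $z_1=1$. The functions $z_4,\dots,z_{r+1}$ have independent differentials. Permuting the labels $4,\dots,r+1$ preserves $H$, and preserves $P^0$ up to an orthogonal map. So if one of these functions vanished on $H$, all of them would. This is impossible for a hypersurface. Thus some fold is in general position. Any two $(r+1)$-tuples in general position are projectively equivalent, so this fold is extendable.

Let $r=3$. Add edges to $G-f$ to obtain a minimally rigid graph $G'$ in the plane. Call a vertex set $Y$ *tight* if it spans $2|Y|-3$ edges of $G'$. Jackson and Jordán [12] proved that $G'$ has an infinitesimally rigid realization with $1,2,3$ collinear, unless there are three tight sets whose pairwise intersections are $\{1\}$, $\{2\}$ and $\{3\}$.

One of three such sets would contain 1 and 3 but not 2. Two tight sets sharing at least two vertices have a tight intersection. However, $\{1,2,3,4\}$ is tight, while $\{1,3\}$ and $\{1,3,4\}$ are not. So the realization exists. Perturb it, keeping $1,2,3$ collinear, so that all points are distinct and 4 is off their line. A projective transformation then takes its first four points to $P^0$. □

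**(c) Folds from two distant points.** Now let $C\ne K_{r+1}$, and let 1 and 2 be nonadjacent vertices of $C$. A projective transformation brings a generic real configuration of $G$ to the form $V^0$ with rows
$$(a_1^T,0),\quad(a_2^T,0),\quad (x_l^T,1)\ \ (l\ge3).\tag{9}$$
Let $\Omega$ be its stress, and let $f\in C$. Regard the $x_l$, the $a_i$ and two scalars $c_1,c_2$ as variables. For edges $kl$ and $il$ of $C$, with $i\le2$ and $k,l\ge3$, define
$$\Phi_{kl}=-\tfrac12\|x_k-x_l\|^2,\qquad\Phi_{il}=a_i^Tx_l+c_i,\qquad \Phi_{ii}=\tfrac12\|a_i\|^2 .$$
A linear relation among their differentials, with coefficients $w$, means that
$$\sum_lw_{il}=0,\qquad \sum_lw_{il}x_l+w_{ii}a_i=0,\qquad\sum_kw_{kl}(x_k-x_l)+\sum_iw_{il}a_i=0 .$$
These are the stress equations for (9). So the only relation is $w=\Omega$, up to scale, and the functions other than $\Phi_f$ form a submersion. Write $\Omega\cdot\Phi$ for the corresponding weighted sum. Along any curve through the base point,
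$$(\Omega\cdot\Phi)'=0,\qquad(\Omega\cdot\Phi)''=\operatorname{Tr}(Y^T\Omega Y)\tag{10}$$
at that point, where $Y$ has rows $a_1',a_2',x_l'$.

We now realize $\Phi$ as a limit of spherical data. Fix numbers $L_1,L_2$, in $(0,2)$ for chordal lengths and in $(0,\pi)$ for geodesic lengths. Let $\xi=(x,u_1,u_2,c_1,c_2)$, with unit vectors $u_i\in\mathbb R^{r-1}$. On the sphere of radius $R$ with pole $o$, put each vertex $l\ge3$ at $\exp_o(\varepsilon x_l)$. Put vertex $i\le2$ in direction $u_i$, at distance $L_i-\varepsilon c_i$ from $o$. Denote the resulting lengths by $d$, and set
$$\Psi_{kl}=-d_{kl}^2/(2\varepsilon^2),\qquad\Psi_{il}=(L_i-d_{il})/\varepsilon .$$
The map $\Psi(\varepsilon,R,\xi)$ is analytic, also at $\varepsilon=0$. There it equals the edge part of $\Phi$, with
$$a_i=u_i\ \ \text{(geodesic)},\qquad a_i=\big(1-L_i^2/(4R^2)\big)^{1/2}u_i\ \ \text{(chordal)}.\tag{11}$$

Rescale $a_1,a_2$ so that (9) corresponds to $R=1$ and a point $\xi^0$. Apply the implicit function theorem on a fixed slice through $\xi^0$. It gives an analytic family $\xi(\varepsilon,R)$, with $\xi(\varepsilon,1)=\xi^0$, along which the coordinates of $\Psi$ other than $\Psi_f$ do not depend on $R$. Put
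$$\delta(\varepsilon,R):=\Psi_f(\varepsilon,R,\xi(\varepsilon,R))-\Psi_f(\varepsilon,1,\xi^0).$$

**Lemma 4.4.** *Let $j\in\{0,1\}$. Suppose that $\varepsilon^{-j}\delta$ is analytic, and that its restriction to $\varepsilon=0$ has a nondegenerate critical point at $R=1$. Then there is an extendable fold.*

*Proof.* For small $\varepsilon>0$, the function $\delta(\varepsilon,\cdot)$ has a nondegenerate critical point $R_\varepsilon$, and $R_\varepsilon\to1$. Consider the corresponding configuration of $G$. Stretch the tangent directions at $o$ by $1/\varepsilon$ and rescale the rows. The result converges to $V^0$. So, for small $\varepsilon$, no two points are parallel and $G-f$ has no stress. Dividing by $R_\varepsilon$ gives an extendable fold. □

**Lemma 4.5.** *For geodesic lengths and $r\ge3$, there is an extendable fold if $C\ne K_{r+1}$.*

*Proof.* For $i=1,2$ define
$$A_i:=\|a_i\|^{-1}\sum_{l\ge3}\Omega_{il}\big(\|a_i\|^2\|x_l\|^2-(a_i^Tx_l)^2\big).$$
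By (1), this is unchanged when $a_i$ is multiplied by a positive number. We first choose (9) so that $A_1A_2\ne0$.

If $r=3$, take 1 and 2 to be of degree three. This is possible because four pairwise adjacent vertices would give $C=K_4$. Let $\tau_l$ be the coordinate of $x_l$ perpendicular to $a_i$. These numbers are distinct on the three neighbors of $i$, and $\sum_l\Omega_{il}=\sum_l\Omega_{il}\tau_l=0$. The Vandermonde determinant gives $\sum_l\Omega_{il}\tau_l^2\ne0$.

If $r\ge4$, start from a generic $V$ with stress $\widehat\Omega$. Fix a generic linear map $\pi:\mathbb R^r\to\mathbb R^{r-1}$. Put $a_i=\pi v_i$ and $x_l=\pi v_l/\varphi(v_l)$, where $\varphi$ is a linear form vanishing at $v_1$ and $v_2$. Then
$$A_i=\sum_{l\ge3}\widehat\Omega_{il}\,\gamma_{il}/\varphi(v_l),$$
with positive constants $\gamma_{il}$ that do not depend on $\varphi$. Since $r\ge4$, the functions $\varphi\mapsto\varphi(v_l)$ are pairwise nonproportional. Their poles cannot cancel, so $A_1A_2\ne0$ for generic $\varphi$.

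Next apply a linear map of $\mathbb R^{r-1}$ with Gram matrix $B$. Each $A_i$ becomes a nonzero polynomial in $B$ divided by $(a_i^TBa_i)^{1/2}$. The ratio $a_1^TBa_1/a_2^TBa_2$ is not a square in $\mathbb R(B)$, so a generic choice gives $|A_1|\ne|A_2|$. Negating $a_2$ negates $A_2$. We may therefore assume that $\kappa:=-A_1/A_2$ is positive and different from 1.

Put $t=1/R$. The spherical law of cosines gives $\Psi_{kl}=\Phi_{kl}+O(\varepsilon^2)$ and
$$\Psi_{il}=u_i^Tx_l+c_i-\tfrac\varepsilon2\,t\cot(tL_i)\big(\|x_l\|^2-(u_i^Tx_l)^2\big)+O(\varepsilon^2).$$
At $\varepsilon=0$ nothing depends on $R$, so $\xi(\varepsilon,R)-\xi^0=O(\varepsilon)$. Summing with the weights $\Omega$ removes the first-order effect of this displacement. Hence
$$\Omega_f\,\delta=-\frac\varepsilon2\sum_{i=1}^2A_i\big(t\cot(tL_i)-\cot L_i\big)+O(\varepsilon^2).$$
The $t$-derivative of $2\Omega_f\delta/\varepsilon$ at $\varepsilon=0$ is therefore
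$$A_1\beta(tL_1)+A_2\beta(tL_2),\qquad \beta(L):=\frac{L}{\sin^2L}-\cot L.\tag{12}$$

Since $\beta'(L)=2(\sin L-L\cos L)/\sin^3L>0$, the function $\beta$ maps $(0,\pi)$ increasingly onto $(0,\infty)$. Define $\mathcal E$ by $\mathcal E(\beta(L))=L\beta'(L)/\beta(L)$. It tends to 1 at $0$ and to $\infty$ at $\infty$. Since $\kappa\ne1$, there is $y>0$ with $\mathcal E(\kappa y)\ne\mathcal E(y)$.

Choose $L_1,L_2$ with $\beta(L_1)=y$ and $\beta(L_2)=\kappa y$. Then (12) vanishes at $t=1$, and its derivative there is $A_1y\,(\mathcal E(y)-\mathcal E(\kappa y))\ne0$. Lemma 4.4 applies with $j=1$. □

For the chordal case we need to control the signs in a stress. The next lemma uses the orthogonal representations of Lovász, Saks and Schrijver [14]. Its positive semidefinite half is due to Connelly, Gortler and Theran [6].

**Lemma 4.6.** *Let $C\ne K_{r+1}$ be a globally rigid circuit on $n$ vertices, with 1 and 2 nonadjacent. There is a nonempty open set of real configurations whose stress space is spanned by a positive semidefinite matrix of rank $n-r$. There is also one whose stress space is spanned by a matrix with $\Omega_{11}\Omega_{22}<0$.*

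*Proof.* Put $k=n-r\ge2$, and let $J=\mathrm{Diag}(\pm1,1,\dots,1)$ have order $k$. Let $U_b$ consist of the tuples $(z_1,\dots,z_b)$ of vectors in $\mathbb C^k$ with two properties: any $k$ or fewer of them are independent, and $z_i^TJz_j=0$ for distinct nonadjacent $i,j$.

A generic stress has rank $k$, so it factors over $\mathbb C$ as $ZJZ^T$. Since its kernel configuration is in general position, any $k$ rows of $Z$ are independent. Thus $U_n\ne\emptyset$.

Each vertex has at most $k-1$ nonneighbors. So $U_b$ is a nonempty Zariski open subset of a vector bundle over $U_{b-1}$, defined over $\mathbb R$. By induction, $U_n$ is irreducible, and its real points with $J_{11}\,z_1^TJz_1>0$ are Zariski dense.

For $Z\in U_n$, the matrix $ZJZ^T$ is a stress of a configuration whose columns span $\ker Z^T$. It spans the stress space on a nonempty Zariski open subset of $U_n$. Choose one of the above real points in this subset. If $J=I$, the stress is positive semidefinite. If $J_{11}=-1$, then $z_1^TJz_1<0$, and $z_1^TJz_2=0$ forces $z_2^TJz_2>0$. Both conclusions persist under perturbation of the configuration, since no stress has rank above $k$. □

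**Lemma 4.7.** *For chordal lengths and $r\ge3$, there is an extendable fold if $C\ne K_{r+1}$ is globally rigid.*

*Proof.* Take (9) with $(x,a)$ generic. By Lemma 4.6, $\Omega_{11}\Omega_{22}\ne0$, and we normalize $\Omega_{11}=1$. There is then a velocity that annihilates all edge coordinates of $\Phi$ and has $\Phi_{22}'=1$. Since $C$ is rigid, a dimension count shows that this velocity is unique up to infinitesimal Euclidean motions. These motions have $\Omega Y=0$. So $\operatorname{Tr}(Y^T\Omega Y)$ is a well-defined rational function of $(x,a)$ over $\mathbb Q$.

This function is not zero. To see this, evaluate it at a generic point where $\Omega$ is positive semidefinite of maximal rank. If the trace vanished, then $\Omega Y=0$. Hence $x_l'=Ax_l+b$ and $a_i'=Aa_i$ for some $A$ and $b$. The equations $\Phi_{2l}'=0$ would then make $a_2^T(A+A^T)x_l$ constant over the neighbors $l$ of 2. These neighbors affinely span $\mathbb R^{r-1}$, so $(A+A^T)a_2=0$. This gives $\Phi_{22}'=0$, a contradiction.

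Now choose a generic real $(x,a)$ with $\Omega_{11}\Omega_{22}<0$. The trace is nonzero there. Rescaling $a_1,a_2$ preserves this fact and leaves the numbers $\Omega_{ii}\|a_i\|^2$ unchanged. Choose $L_1,L_2\in(0,2)$ such that
$$\sum_{i=1}^2\Omega_{ii}\|a_i\|^2\frac{L_i^2}{4-L_i^2}=0 .\tag{13}$$
Parametrize $\xi(0,R)$ by $R^{-2}$. By (11), $\Phi_{11}$ and $\Phi_{22}$ are nonconstant affine functions of this parameter. Equation (13) says that $\Omega_{11}\Phi_{11}'+\Omega_{22}\Phi_{22}'=0$. By (10), at $R=1$ we have $\delta'=0$ and $\Omega_f\delta''=\operatorname{Tr}(Y^T\Omega Y)\ne0$. Lemma 4.4 applies with $j=0$. □

## 5. Uniqueness and the Matrix Optimization Model

We assemble the main theorems and then turn to noisy data.

**(a) Proof of Theorem 2.2.** If $\sigma\ge2$, Propositions 3.3 and 3.5 show that the radius is determined. If $\sigma=0$, then $g$ is a submersion at almost every $P$, so all nearby radii fit the data.

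Let $\sigma=1$. For geodesic lengths, Lemmas 4.3 and 4.5 give an extendable fold, and Lemma 4.1 completes (i).

For chordal lengths, $K_{r+1}$ determines the radius, because a nondegenerate simplex has a unique circumsphere. The other circuits in (ii) are covered by Lemmas 4.1, 4.2 and 4.7. Here we use that every circuit has a vertex of degree $r$ when $r\le3$. That fact also gives (iii). □

**(b) Proof of Theorem 2.3.** By Sect. 2.1(c), $G$ determines the embedding exactly when it is globally rigid in $\mathbb R^{r-1}$ and determines the radius. A globally rigid graph has equality in (2) and has $\sigma\ge1$. If $\sigma=1$, it is its own circuit, because it remains rigid after any edge is deleted. Theorem 2.2 now gives the result. □

**(c) An error bound.** Consider the EDM model of [2] with the objective restricted to the measured pairs:
$$\begin{array}{ll}\min&\frac12\sum_{ij\in E}(Y_{ij}-D_{ij})^2\\[2pt] \text{s.t.}&Y\text{ is an EDM of order }n+1\text{ with embedding dimension at most }r,\\ &Y_{1(n+1)}=\dots=Y_{n(n+1)}.\end{array}\tag{14}$$
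The entries are squared chordal distances, and point $n+1$ is the center. Write $Y_E=(Y_{ij})_{ij\in E}$.

**Corollary 5.1.** *Let $G$ satisfy the conditions of Theorem 2.3 for chordal lengths. For almost every embedding, with EDM $Y^*$, there are $\rho,K>0$ with the following property. If $\|D-Y^*_E\|\le\rho$, then (14) has a global minimizer, and every global minimizer satisfies*
$$\|Y-Y^*\|\le K\|D-Y^*_E\|.$$

*Proof.* Take a generic embedding that is determined by its lengths. We first show that feasible matrices with $Y^k_E\to Y^*_E$ converge to $Y^*$.

Since $G$ is connected, their first $n$ points stay bounded after translation. If the radii were unbounded, a subsequence of the configurations would converge to one lying in a hyperplane. Then $Y_E^*$ would lie in the Zariski closure of the set of squared length vectors in $\mathbb R^{r-1}$. This closure is a cone over $\mathbb Q$ of dimension $m-\sigma$. By genericity it would contain the cone $N$ from the proof of Lemma 3.1, which has dimension $m-\sigma+1$. So the radii are bounded, and uniqueness gives $Y^k\to Y^*$.

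By Lemma 2.1(i), the map $(R,P)\mapsto Y_E$ has rank $m-\sigma+1=(r-1)n+1-\binom r2$ at the true embedding. It is therefore an immersion on a slice transverse to the orbit of the orthogonal group. Together with the previous paragraph, this gives
$$\|Y-Y^*\|\le K'\|Y_E-Y_E^*\|$$
for every feasible $Y$ with $\|Y_E-Y_E^*\|$ small enough.

Any feasible $Y$ whose objective value is at most that of $Y^*$ satisfies $\|Y_E-Y^*_E\|\le2\|D-Y_E^*\|$. For small $\rho$, this sublevel set is therefore compact, and the bound holds with $K=2K'$. □

## 6. Conclusion

Two independent stresses determine the radius of almost every spherical configuration, whatever the graph. This holds for chordal distances when $r\ge2$ and for geodesic distances when $r\ge3$. For geodesic distances the condition is also necessary. In the same ranges, and for $n\ge r+1$, we characterized the graphs that determine the whole embedding. For those graphs, global minimizers of the EDM model recover almost every configuration stably. The results concern the solutions themselves and do not assert that a local algorithm finds them.

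One case of the radius problem remains open. It concerns chordal distances with $r\ge4$ and $\sigma=1$, when the circuit is not globally rigid and has minimum degree above $r$. Remark (R2) shows that some such circuits determine the radius through a single minor of the Gram matrix. We do not know whether all exceptions arise in this way.
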